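# Short Proofs for Online Traveling Salesman Problems with Rejection Options

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the online Traveling Salesman Problem (TSP) in which a server may reject requests at a penalty, and minimizes its makespan plus the penalties paid. Jaillet and Lu determined the best deterministic competitive ratio in general metric spaces for two versions of this problem. We give shorter, self-contained proofs of both results. Like theirs, our algorithms call an exact offline solver.

In the *basic* version, decisions may be postponed, and the best ratio is 2. We obtain it with a two-rule algorithm whose analysis rests on a single invariant. In the *real-time* version, each request must be accepted or rejected on arrival, and the best ratio for $n$ requests is $\Theta(\sqrt{\ln n})$. We prove that it lies between $\sqrt{H_n}/4$ and $4+\sqrt{8H_n}$, where $H_n$ is the $n$th harmonic number. Unlike the earlier algorithm, ours does not need to know $n$.

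**key words:** online, competitive analysis, traveling salesman problem, rejection penalties

## 1 Introduction

The Traveling Salesman Problem (TSP) asks for a shortest closed tour from an origin through given points of a metric space. With release dates, a point cannot be served before a specified time, and the tour is measured by when it ends. With rejection options, a point may also be skipped for a price. An online server, which learns of each point only at its release date, must then decide both where to go and what to give up.

The main theorem of Jaillet and Lu [8, Theorem 1] is that such a server can stay within a factor 2 of the offline optimum in every metric space, and that this factor is best possible. The first purpose of this paper is a simpler proof of that theorem. The second is to simplify their general-metric bounds for the version in which decisions cannot be postponed.

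### 1.1 Formal definitions of the problems

**Instance:** We are given a metric space with distance $d$ and origin $o$, and requests $(l_i,r_i,p_i)_{1\le i\le n}$. Request $i$ has location $l_i$, release date $r_i\ge0$ and penalty $p_i\ge 0$, with $r_1\le\dots\le r_n$. The server starts at $o$ at time 0 and moves at speed at most 1. It can serve request $i$ by being at $l_i$ at time $r_i$ or later. The *makespan* is the first time at which it has completed all its travel and service and is at $o$.

**Offline context:** The whole instance is known at time 0.

**Online context:** Request $i$ becomes known at time $r_i$, and $n$ is unknown.

- **Basic:** Decisions may be postponed. The rejected requests are those that are never served.
- **Real-time:** Request $i$ is irrevocably accepted or rejected at time $r_i$. Accepted requests must be served.

**Objective:** Minimize the makespan plus the total penalty of the rejected requests.

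### 1.2 Our contributions

For the basic version, we prove that a deterministic algorithm with an exact offline solver is 2-competitive in every metric space, and that no deterministic algorithm does better (Theorem 1). The algorithm WOGI of [8] computes a departure deadline from the offline optimum, the length of a shortcut and two sums of penalties. It revises this deadline as requests arrive, and three lemmas show that the server gets home in time to meet it. We use a different algorithm, which has no deadlines. It acts only at the times $t$ at which the offline optimum equals $t$, and a trip that cannot start at once waits in a queue. One invariant then suffices.

For the real-time version, we reprove the $\Theta(\sqrt{\ln n})$ bounds of [8, Theorems 10 and 11] for deterministic algorithms in general metric spaces. The lower bound (Theorem 2) repeats a single step $n$ times, with no phases or stopping rules. The upper bound (Theorem 3) replaces the "good routes" and the iterated partitioning of [8] by two counting arguments. It uses an exact solver but no knowledge of $n$, which answers a question raised in [8, Section 4.3.2].

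No proof below relies on a result from the literature. We do not revisit the results of [8] on approximate solvers, on prize quotas, or on the real-time version on the line and half-line.

### 1.3 Literature review

The online TSP with release dates is due to Ausiello et al. [4]. For the basic version with penalties, Jaillet and Lu [7] proved a lower bound of 2 on the half-line and a ratio of 2.28 in general metric spaces. Ausiello, Bonifaci and Laura [2] obtained $7/3$ for a model that also has a quota. The only earlier proof of the ratio 2 that we know is the analysis of WOGI [8].

Section 3 combines two existing ideas. Starting a tour when the clock reaches the offline optimum comes from the wait-and-go algorithms of [3, 2]. Choosing between a whole optimal tour and a final part of it comes from WOGI, and is related to the analysis of SMARTSTART [1]. Our simplification is to queue these final parts and let their costs telescope.

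In Section 4, the lower bound streamlines the edge-splitting construction of [8], which is a form of the diamond graphs of Imase and Waxman [6]. The algorithm lets nearby requests pool their penalties at each distance scale. This is adapted from Umboh's $O(\log n)$-competitive algorithm for the online prize-collecting Steiner tree problem [11, Section 7]; see also [10]. Inflating penalties by about $\sqrt{\ln n}$ is already done in [8]. Elmachtoub and Levi [5] develop the general method of comparing a cost share with a scaled penalty, and we claim no novelty for letting the scale grow with the index of the request. Our handling of release dates follows the ideas of [8, Lemmas 7 and 12]. Finally, constant ratios for immediate decisions have recently been obtained when requests are drawn independently from distributions that can be sampled [9].

**Outline:** Section 2 fixes notation. Section 3 treats the basic version and Section 4 the real-time version; they can be read independently. Section 5 concludes.

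## 2 Notations

All algorithms are deterministic. As in [8], they may call a black box that solves offline instances exactly. We write $C_{\rm opt}$ for the optimal offline cost. An algorithm is *$c$-competitive* if its cost is at most $c\,C_{\rm opt}$ on every instance.

Let $C(t)$ be the optimal offline cost for the requests released at or before time $t$. Let $C_k$ be the optimal offline cost for the first $k$ requests, so that $C_0=0$ and $C_n=C_{\rm opt}$. Deleting requests from a solution does not increase its cost, so both quantities are nondecreasing. We also write $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

## 3 Basic Version of the Online Problem

### 3.1 Lower bound on competitive ratios

The following bound is due to Jaillet and Lu [7]. We include a proof for completeness.

**Proposition 1.** *No deterministic online algorithm on $\mathbb R_+$ is $c$-competitive with $c<2$.*

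*Proof.* Fix an integer $N\ge1$. Consider the requests $(N+1-k,\ N+k,\ 2)$ for $1\le k\le N$, followed by $(0,\ 2N+1,\ 2N+1)$. An offline server that is at point $N$ at time $N+1$ and then heads home serves them all, so $C_{\rm opt}\le 2N+1$. Serving $j$ of the first $N$ requests takes at least $2j$ units of travel, which is as much as rejecting them costs.

If the online server stays at the origin until time $2N+1$, it pays at least $2N+1$ for the last request, in time or in penalty. It pays at least $2N$ more for the others. The ratio is at least $(4N+1)/(2N+1)$, which tends to 2.

Otherwise it first leaves at some time $t<2N+1$. Keep only the $k$ requests released by time $t$, and note that $t\ge 2k$. The algorithm cannot detect this change before the next release date, so it still leaves at time $t$. Its cost is positive and at least $t+2k\ge4k$, whereas rejecting everything costs $2k$. □

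### 3.2 Best possible 2-competitive online algorithm

Call a time $t\ge 0$ a *checkpoint* if $C(t)=t$. The online server can recognize a checkpoint when it occurs. There are finitely many, since $C$ takes finitely many values.

The server keeps a queue of round trips from the origin. It performs them in order and without pause, and stays at the origin when none is left. We call the algorithm CAQ, for "Check And Queue".

**Algorithm 1 (CAQ).** *At each checkpoint $t$, compute an optimal offline route $\tau$ for the requests released so far.*

1. *If no trip is under way or waiting, start the whole of $\tau$ now.*
2. *Otherwise, let $s$ be the previous checkpoint. Queue the round trip that visits, in order, the requests that the offline route $\tau$ serves after time $s$.*

Just after a checkpoint $t$ has been handled, let $M$ be the time at which all trips scheduled so far will be finished. Let $P$ be the total penalty of the requests released by time $t$ that are on none of these trips.

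**Lemma 1.** *Just after each checkpoint $t$, we have $M+P\le 2t$.*

*Proof.* We use induction over the checkpoints. Let $T$ be the makespan of $\tau$, and $Q$ the total penalty of the requests it rejects, so that $T+Q=t$.

If Rule 1 applies, as it does at the first checkpoint, then $M\le t+T$ and $P\le Q$. Hence $M+P\le2t$.

If Rule 2 applies, put $u=\max\{T,s\}$, and call a request *new* if it was released after $s$. We bound the increases in $M$ and $P$ since checkpoint $s$.

- *$M$ increases by at most $2(u-s)$.* If the added trip contains a request, then $\tau$ gets from the first such request, through the others, to the origin within time $T-s$. By the triangle inequality, reaching that first request from the origin also takes at most $T-s$.

- *$P$ increases by at most $t-u$.* Every new request served by $\tau$ is on the added trip. So $P$ increases by at most the total penalty $Q'$ of the new requests that $\tau$ rejects. Deleting all new requests from the offline solution leaves a solution for the requests released by time $s$, of cost at most $t-Q'$. Thus $t-Q'\ge C(s)=s$. Also $t-Q'\ge t-Q=T$, and so $Q'\le t-u$.

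Since $u\le t$, the sum $M+P$ increases by at most $2(u-s)+2(t-u)=2(t-s)$. It was at most $2s$, so it is now at most $2t$. □

It remains to see that the offline optimum gives up every request released after the last checkpoint.

**Theorem 1.** *For the basic version, CAQ is 2-competitive in every metric space. This ratio is best possible among deterministic algorithms, already on $\mathbb R_+$.*

*Proof.* Let $p(t)$ be the total penalty of the requests released after time $t$. Let $T^*$ be the makespan of an optimal solution of the whole instance. That solution rejects all requests released after $T^*$. Therefore $C_{\rm opt}\ge T^*+p(T^*)$, and
$$C_{\rm opt}=C(t)+p(t)\qquad\text{for all } t\ge T^*.$$
Taking $t=T^*$ gives $C(T^*)\ge T^*$. As $C$ is nondecreasing and takes finitely many values, the sequence $T^*\le C(T^*)\le C(C(T^*))\le\cdots$ reaches a checkpoint.

The last checkpoint $t$ therefore exists and satisfies $t\ge T^*$. By Lemma 1, the cost of CAQ is at most
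$$M+P+p(t)\le 2t+p(t)\le 2\big(C(t)+p(t)\big)=2C_{\rm opt}.$$
Proposition 1 gives the matching lower bound. □

## 4 Real-time Version of the Online Problem

### 4.1 Lower bound on competitive ratios

The adversary maintains a path and offers requests that can be inserted into it without making it longer. A rejected request joins the path. An accepted request is left isolated.

**Theorem 2.** *For every $n\ge 1$ and every deterministic real-time algorithm, even one that knows $n$, there is an instance with $n$ requests in $(\mathbb R^{n+1},\|\cdot\|_\infty)$ on which the algorithm pays at least $\frac14\sqrt{H_n}\,C_{\rm opt}>0$.*

*Proof.* Let $e_0,\dots,e_n$ be the unit vectors, let $o=0$, and put $m=\sqrt{H_n}$. The path initially consists of the single edge from $0$ to $e_0$. For $k=1,\dots,n$, choose a longest edge $uv$ of the current path, of length $\lambda_k$, and release the request
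$$l_k=\frac{u+v}{2}+\frac{\lambda_k}{2}\,e_k,\qquad r_k=\frac kn,\qquad p_k=\frac{\lambda_k}{m}.$$
If it is rejected, replace $uv$ by the two edges $ul_k$ and $l_kv$. If it is accepted, leave the path unchanged.

Coordinate $k$ of $u$ and $v$ is zero, so both new edges have length $\lambda_k/2$. The path thus always has length 1. It has at most $k$ edges when request $k$ is chosen, so $\lambda_k\ge1/k$. Let $X$ and $Y$ be the sums of $\lambda_k$ over the accepted and the rejected requests, respectively. Then $X+Y\ge H_n=m^2$.

An offline server can wait until time 1, follow the final path, and return. It pays only for the requests that the algorithm accepted, so $0<C_{\rm opt}\le 3+X/m$.

An accepted request $k$ never joins the path, so coordinate $k$ of every other request is zero. Reaching $l_k$ from the origin or from another request thus takes time at least $\lambda_k/2$. For $m\ge4$, the online cost is therefore at least
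$$\frac X2+\frac Ym\ \ge\ \frac X4+\frac{X+Y}{m}\ \ge\ \frac X4+m\ \ge\ \frac m4\,C_{\rm opt}.$$
For $m<4$ the bound is trivial. □

### 4.2 Best possible $O(\sqrt{\ln n})$-competitive algorithm when $n$ is unknown

Put $\alpha_k=\sqrt{H_k/2}$. Request $k$ has a budget $\alpha_kp_k$, from which it makes a deposit $y_k(s)\in[0,1]$ at each radius $s>0$. For every $s\le d(o,l_k)$, it tries to raise to 1 the total of the radius-$s$ deposits made within distance $s$ of it. It is accepted only if it can afford to do so. We call the algorithm FAR, for "Fund And Route".

Let $B_k(s)=\{i\le k: d(l_i,l_k)\le s\}$.

**Algorithm 2 (FAR).** *When request $k$ arrives:*

1. *Compute the shortfall*
$$f_k(s)=\max\Big\{0,\ 1-\sum_{i\in B_k(s)\setminus\{k\}}y_i(s)\Big\}\qquad\text{for }0<s\le d(o,l_k),$$
*with $f_k(s)=0$ for larger $s$. Let $\pi_k=\int_0^\infty f_k(s)\,ds$.*
2. *If $\pi_k\le\alpha_kp_k$, call $k$ funded and set $y_k=f_k$. Otherwise set $y_k=(\alpha_kp_k/\pi_k)f_k$.*
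3. *Accept $k$ if and only if it is funded and $r_k\le C_k$.*
4. *If $k$ is accepted, return to the origin and start a shortest tour through all requests accepted so far.*

All these functions are step functions with finitely many steps. Three properties are immediate from Steps 1 and 2.

- **(a)** $\int_0^\infty y_k(s)\,ds\le\alpha_kp_k$, with equality if $k$ is not funded.
- **(b)** If $y_k(s)>0$, then $s\le d(o,l_k)$ and $\sum_{i\in B_k(s)}y_i(s)\le1$.
- **(c)** If $k$ is funded and $s\le d(o,l_k)$, then $\sum_{i\in B_k(s)}y_i(s)\ge1$.

Fix an optimal offline solution. Let $S$ be the set of requests it serves, $L$ the length of its tour, and $Q=\sum_{i\notin S}p_i$. Then $L+Q\le C_{\rm opt}$. We first bound the penalties, and then the travel.

**Lemma 2.** *The unfunded requests of $S$ have total penalty at most $4\alpha_nL$.*

*Proof.* Fix $s>0$, and consider the requests $k\in S$ with $y_k(s)>0$. By (b), each is at distance at least $s$ from the origin. Its position along the optimal tour is therefore at most $L-s<s\lfloor L/s\rfloor$. So these requests split into at most $\lfloor L/s\rfloor$ groups of diameter at most $s$.

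Applying (b) to the largest index in a group shows that the deposits of that group sum to at most 1. Hence $\sum_{k\in S}y_k(s)\le\lfloor L/s\rfloor$. Since $0\le y_k(s)\le1$ and $\alpha_k$ increases with $k$,
$$\sum_{k\in S}\frac{y_k(s)}{\alpha_k}\le\sum_{1\le j\le \min\{n,\,L/s\}}\frac1{\alpha_j}.$$

Now integrate over $s$. On the left, each unfunded $k$ contributes $p_k$ by (a). On the right, term $j$ is present exactly when $s\le L/j$. The total penalty in question is therefore at most
$$L\sum_{j=1}^n\frac1{j\alpha_j}=L\sum_{j=1}^n\frac{2(\alpha_j^2-\alpha_{j-1}^2)}{\alpha_j}\le4L\sum_{j=1}^n(\alpha_j-\alpha_{j-1})=4\alpha_nL.\qquad\square$$

**Lemma 3.** *Some tour from the origin of length at most $L+4\alpha_nQ$ visits all funded requests.*

*Proof.* Let $F$ be the set of funded requests outside $S$. For $k\in F$, let $\delta_k$ be the distance from $l_k$ to the nearest of the origin, the requests of $S$, and the earlier requests of $F$. Attach the requests of $F$ to the optimal tour in order, each by a round trip of length $2\delta_k$. The resulting tour has length $L+2\sum_{k\in F}\delta_k$.

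Fix $s>0$, and consider the requests $k\in F$ with $\delta_k>2s$. They are at distance more than $2s$ from one another, from $S$, and from the origin. Their sets $B_k(s)$ are therefore pairwise disjoint and disjoint from $S$. By (c), each of these sets holds radius-$s$ deposits of total at least 1. Hence
$$\big|\{k\in F:\delta_k>2s\}\big|\le\sum_{i\notin S}y_i(s).$$
Integrating over $s$ and using (a) gives $\frac12\sum_{k\in F}\delta_k\le\alpha_nQ$. □

**Theorem 3.** *For the real-time version in any metric space, FAR pays at most $(4+\sqrt{8H_n})\,C_{\rm opt}$ on every instance with $n$ requests, without knowing $n$. Up to a constant factor, this is best possible among deterministic algorithms for general metric spaces.*

*Proof.* If no request is accepted, the makespan is 0. Otherwise let $m$ be the last accepted request, so that $r_m\le C_m\le C_{\rm opt}$. At time $r_m$ the server can return to the origin within a further $r_m$ units of time, by retracing its steps if necessary. By Lemma 3, the makespan is at most $2C_{\rm opt}+L+4\alpha_nQ$.

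If $r_k>C_k$, an optimal solution for the first $k$ requests cannot serve request $k$, and so $p_k\le C_k-C_{k-1}$. Such requests thus have total penalty at most $C_n=C_{\rm opt}$. Every other rejected request is unfunded. By Lemma 2, the unfunded requests have total penalty at most $Q+4\alpha_nL$.

The cost of FAR is therefore at most
$$3C_{\rm opt}+(1+4\alpha_n)(L+Q)\le(4+4\alpha_n)\,C_{\rm opt}=\big(4+\sqrt{8H_n}\big)\,C_{\rm opt}.$$
Theorem 2 gives the matching lower bound. □

## 5 Conclusions

In the basic version, the ratio 2 comes from one observation. Between checkpoints $s$ and $t$ the server's allowance grows by $2(t-s)$, which pays for a round trip along the end of the new optimal route and for the new requests that this route rejects.

In the real-time version, inflating penalties by a factor $\alpha$ costs about $\alpha$ times the optimum in travel and about $(\ln n)/\alpha$ times the optimum in penalties. Letting $\alpha$ grow with the number of requests seen balances the two without knowledge of $n$.

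We have not determined the best constant in front of $\sqrt{\ln n}$. The real-time version with a prize quota, and the version in which the server need not return to the origin, both raised in [8], are also not addressed here.
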